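# MMD-Bayes under Limited Independence: Minimax Risk via Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof for the MMD-Bayes posterior uses only the independence of pairs of observations. We show that, in a large class of problems, no procedure can extract more from this assumption, or even from the independence of triples. For a convex and centrally symmetric model, with any integral probability metric as loss, the minimax squared risk over pairwise or three-wise independent samples equals, up to a universal constant, a modulus of continuity with respect to the best Maximum Mean Discrepancy (MMD). With a suitable kernel, MMD-Bayes and its variational approximations attain this risk under the usual prior mass conditions. The risk formula fails under four-wise independence. Under pairwise independence, parameter-dependent kernels extend the optimality to every metric loss and every model that satisfies a binning condition. We also characterize MMD itself: a bounded integral probability metric admits root-$n$ estimation of all distributions from pairwise or three-wise independent samples if and only if it is dominated by the MMD of a bounded kernel. The best bound on that kernel is exactly the asymptotic minimax constant. The main tool is a dimension-free construction of samples with prescribed pair correlations.

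## 1. Introduction

Generalized Bayesian methods replace the likelihood by a loss in order to rely on fewer assumptions. Chérief-Abdellatif and Alquier (2020) took the squared MMD as the loss, following the minimum distance estimator of Briol et al. (2019). They proved that the resulting MMD-Bayes posterior converges at rate $n^{-1/2}$ in MMD, and asked whether the i.i.d. assumption could be relaxed. Upper bounds for dependent data were then obtained by Chérief-Abdellatif and Alquier (2022) and Alquier et al. (2026). The known optimality of the rate $n^{-1/2}$ concerns the MMD loss itself (Tolstikhin et al., 2017; Cribeiro-Ramallo et al., 2026). It does not say whether MMD-Bayes is a good way to estimate a density or a distribution function, where the loss is much stronger. Nor does it say whether another method could tolerate dependence at a lower price.

In this paper, we study these questions when the dependence is invisible in every pair, or every triple, of observations. For convex symmetric models and integral probability metrics, we prove that MMD-Bayes with a well-chosen kernel is minimax optimal up to a universal constant, at every sample size. For pairwise independence, we remove convexity and symmetry under a binning condition, allowing the kernel to depend on the parameter. We then show that the basic inequality $\mathbb E\,\mathbb D_k^2(\hat P_n,P_0)\le 1/n$ has an exact converse: a bounded integral probability metric in which some estimator achieves this bound, for all distributions and all three-wise independent samples, is dominated by the MMD of a kernel bounded by one. The upper bounds follow the argument of Chérief-Abdellatif and Alquier (2020). Our contribution is the lower bounds, which hold for all estimators.

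The closest earlier result we know is due to Narayanan (2018). He showed that a pairwise independent random walk can have expected maximum of order $\sqrt n\log n$, although a four-wise independent walk cannot. His construction cancels the correlations of a biased sample by mixing, and uses the particular structure of that problem. We show that such a cancellation is possible for every mixture of bounded perturbations, at a cost governed by an operator norm. This is an instance of the realizability problem for correlation functions (Kuna et al., 2007), and we treat it with the truncation method of Haagerup and Musat (2007) and the rounding of Krivine (1979). Our risk formula is in the spirit of Donoho and Liu (1991). Hilbert space factorizations play a similar role in local privacy (Edmonds et al., 2020). The proofs are given in the appendices.

## 2. Framework and definitions

Let $\mathbb X$ be a standard Borel space and $n\ge3$. We write $Pf=\int f\,dP$. We denote by $\mathcal I_r(P)$ the set of laws of $(X_1,\dots,X_n)$ under which any $r$ coordinates are independent with law $P$.

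The model is $\mathcal P=\{P_\theta,\theta\in\Theta\}$, where $\Theta$ is standard Borel and carries a pseudo-metric $d$. Both $d$ and $\theta\mapsto P_\theta$ are measurable. An estimator $T$ is a Markov kernel from $\mathbb X^n$ to $\Theta$, so posterior distributions are estimators. The minimax risk under $r$-wise independence is
$$
R_{n,r}=\inf_T\ \sup_{\theta\in\Theta}\ \sup_{\mathbb P\in\mathcal I_r(P_\theta)}\mathbb E\,d^2(T,\theta).
$$
We call $d$ an *integral probability metric* (IPM) when $d(\theta,\theta')=\|P_\theta-P_{\theta'}\|_F$, where $\|z\|_F=\sup_{f\in F}|z(f)|$ and $F$ is a countable class of bounded measurable functions. The Kolmogorov and total variation distances are IPMs, as are the $L^q$ distances between bounded densities on a cube.

A *kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi:\mathbb X\to\ell^2$ bounded and measurable. It need not be characteristic. We put
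$$
\mathbb D_k(P,Q)=\|P\Phi-Q\Phi\|,\qquad \operatorname{tr}_Pk=\int k(x,x)\,P(dx).
$$
Let $\hat P_n$ be the empirical measure. Under any law in $\mathcal I_2(P)$, the cross terms vanish when the square is expanded, so for every $Q$,
$$
\mathbb E\,\mathbb D_k^2(\hat P_n,Q)\le \mathbb D_k^2(P,Q)+\frac{\operatorname{tr}_Pk}{n}.\tag{2.1}
$$
Given a prior $\pi$ and $\beta>0$, the MMD-Bayes posterior is
$$
\pi_n^\beta(d\theta)\propto\exp\big(-\beta\,\mathbb D_k^2(P_\theta,\hat P_n)\big)\,\pi(d\theta).
$$
By the Donsker–Varadhan formula, it minimizes over all probability measures $\rho$ the criterion
$$
\int\mathbb D_k^2(P_\theta,\hat P_n)\,\rho(d\theta)+\frac{\mathrm{KL}(\rho\|\pi)}{\beta}.\tag{2.2}
$$

## 3. Theoretical analysis of MMD-Bayes

We call a kernel *admissible* if $\operatorname{tr}_Pk\le1$ for all $P\in\mathcal P$. This is only a normalization. For an IPM loss, define
$$
\omega_n(k)=\sup_{P,Q\in\mathcal P}\frac{\|P-Q\|_F^2}{1+n\,\mathbb D_k^2(P,Q)},\qquad \omega_n=\inf_{k\text{ admissible}}\omega_n(k).
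$$
The first result uses two conditions. The second one is that of Chérief-Abdellatif and Alquier (2020).

***Symmetry condition:*** *There are $\mu\in\mathcal P$ and $a\in(0,1/2]$ such that $\mu+a(P-Q)\in\mathcal P$ for all $P,Q\in\mathcal P$.*

***Prior mass condition:*** *$C(\pi,\beta)$ holds at $\theta_0$ when $\pi\{\theta:\mathbb D_k^2(P_\theta,P_{\theta_0})\le 1/n\}\ge e^{-\beta/n}$.*

Every convex model that is symmetric about one of its points satisfies the symmetry condition with $a=1/2$.

**Theorem 1.** *Let $d$ be an IPM and assume the symmetry condition. Then*
$$
\frac{a^2}{5000}\,\omega_n\le R_{n,3}\le R_{n,2}\le 9\,\omega_n.\tag{3.1}
$$
*Moreover, if $k$ is admissible and $C(\pi,\beta)$ holds at $\theta_0$, then under every law in $\mathcal I_2(P_{\theta_0})$,*
$$
\mathbb E\int d^2(\theta,\theta_0)\,\pi_n^\beta(d\theta)\le 9\,\omega_n(k).\tag{3.2}
$$

Thus a single kernel, which depends on the model, the loss and $n$, makes MMD-Bayes minimax up to a constant for all priors satisfying the prior mass condition. When $0<R_{n,3}<\infty$, the proof gives such a kernel with finite rank. A uniform prior on a finite net then satisfies $C(\pi,\beta)$ at every $\theta_0$, for $\beta$ equal to $n$ times the logarithm of the size of the net. Section 5 shows that $R_{n,3}$ cannot be replaced by $R_{n,4}$ in (3.1).

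The second result needs neither convexity nor symmetry, and allows any pseudo-metric $d$. Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

***Binning condition:*** *There is a finite measurable partition of $\mathbb X$ such that, for every cell $B$ and all $\theta,\theta'$,*
$$
P_\theta(B)\ge 1/n\qquad\text{and}\qquad h^2\big(P_\theta(\cdot|B),P_{\theta'}(\cdot|B)\big)\le 1/n .
$$

This holds for any model on a finite alphabet whose expected cell counts are at least one. It also holds, for large $n$, for any family of $L$-Lipschitz densities on $[0,1]$ that are bounded below by $c>0$. Indeed, with $m=\lfloor cn\rfloor$ equal bins, the conditional laws satisfy $h^2\le 2L^2/(cm)^2$.

**Theorem 2.** *Assume the binning condition and $0<R_{n,2}<\infty$. There is a measurable family of kernels $(k_\theta)$ with the following property. Let $\pi$, $\beta$ and $\theta_0$ satisfy*
$$
\pi\{\theta:\chi^2(P_{\theta_0}\|P_\theta)\le1/n\}\ge e^{-\beta/n},
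$$
*and let $\pi_n^\beta(d\theta)\propto\exp(-\beta\,\mathbb D^2_{k_\theta}(P_\theta,\hat P_n))\,\pi(d\theta)$. Then under every law in $\mathcal I_2(P_{\theta_0})$,*
$$
\mathbb E\int d^2(\theta,\theta_0)\,\pi_n^\beta(d\theta)\le 10^6\,R_{n,2}.\tag{3.3}
$$

The third result identifies the metrics in which a dimension-free rate is possible, with no loss in the constant. Define, with $\inf\emptyset=\infty$,
$$
\kappa(F)=\inf\Big\{\sup_xk(x,x):\ k\text{ a kernel with }\|P-Q\|_F\le\mathbb D_k(P,Q)\text{ for all }P,Q\Big\}.
$$

**Theorem 3.** *Let $\mathcal P$ be the set of all probability measures on $\mathbb X$, and let $d$ be the IPM of a uniformly bounded class $F$. For $r\in\{2,3\}$,*
$$
\lim_{n\to\infty}nR_{n,r}=\sup_{n\ge3}\,nR_{n,r}=\kappa(F).
$$
*The infimum defining $\kappa(F)$ is attained when it is finite.*

Theorems 1 and 2 rest on the next two statements. For a bounded symmetric measurable function $K$ on $\mathbb X^2$, viewed also as an operator on $L^2(\mu)$, put
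$$
|||K|||_\mu=\max\Big\{\sup|K|,\ \ \sqrt n\,\sup_x\|K(x,\cdot)\|_{L^2(\mu)},\ \ n\|K\|_{\mathrm{op}}\Big\}.
$$

**Theorem 4.** *Let $\mu$ be a probability measure. Suppose that $\int K(x,y)\,\mu(dy)=0$ for all $x$, and that $|||K|||_\mu\le10^{-3}$. There is a law on $\mathbb X^n$ under which every triple of coordinates has density*
$$
1+K(x,y)+K(x,z)+K(y,z)
$$
*with respect to $\mu^{\otimes3}$.*

The sufficient condition of Kuna et al. (2007, Theorem 3.4), stated for point processes, bounds $n\sup_x\int|K(x,y)|\,\mu(dy)$ in our normalization. Unlike that condition, ours benefits from oscillations of $K$. It is also sharp up to the constant for repulsive correlations. Indeed, let $K$ be continuous and positive semidefinite, and let $\mu$ have full support. A sample with pair density $1-K$ can exist only if $K(x,x)\le1$ and $(n-1)\|K\|_{\mathrm{op}}\le1$, since densities and variances are nonnegative. By (B.1) below, this forces $|||K|||_\mu\le3/2$.

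**Theorem 5.** *Let $\phi:\mathbb X^n\to[0,\infty]$ be measurable, with $\mathbb E\phi\le R<\infty$ under every law in $\mathcal I_r(\mu)$. There is a kernel $k$ of finite rank with $\operatorname{tr}_\mu k\le1$ such that*
$$
Q^{\otimes n}\phi\le 2005\,R\,\big(1+n\,\mathbb D_k^2(Q,\mu)\big)\tag{3.4}
$$

*(a) for all probability measures $Q\le2\mu$, if $r=3$;*

*(b) for all probability measures $Q$, if $r=2$, $\mathbb X$ is finite and $\min_x\mu(x)\ge1/n$.*

In words, a statistic that stays small under limited independence can only detect those alternatives that one fixed MMD detects.

**Remark.** Some restriction is needed in Theorem 5. Let $\mu$ be uniform on $M$ points and let $\phi$ indicate a tie in the sample, so that one may take $R=n^2/M$. If $Q$ is uniform on a random subset of size $n$, then $Q^{\otimes n}\phi\ge1/2$, while $n\,\mathbb D_k^2(Q,\mu)$ has mean at most one. So (3.4) fails for large $M$.

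## 4. Variational inference

Let $\tilde\pi_n^\beta$ be a measurable minimizer of (2.2) over a variational family $\mathcal F$, with $k_\theta$ in place of $k$ in the setting of Theorem 2. Optimality survives this approximation.

**Corollary 6.** *Replace the prior mass condition by the existence of $\rho\in\mathcal F$ with $\mathrm{KL}(\rho\|\pi)\le\beta/n$ such that:*

- *in Theorem 1, $\int\mathbb D_k^2(P_\theta,P_{\theta_0})\,\rho(d\theta)\le1/n$;*
- *in Theorem 2, $\chi^2(P_{\theta_0}\|P_\theta)\le1/n$ for $\rho$-almost every $\theta$.*

*Then (3.2) and (3.3), respectively, hold for $\tilde\pi_n^\beta$.*

## 5. Examples

Theorem 1 reduces minimax rates to the computation of $\omega_n$. In the following cases, explicit kernels built from histograms are optimal.

**Corollary 7.** *Let $r\in\{2,3\}$. The constants below depend only on the dimension $p$.*

*(i) For densities on $[0,1]^p$ bounded by $2$, and the Kolmogorov distance, $R_{n,r}\asymp(\log n)^{2p}/n$.*

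*(ii) For the same model with $p\ge2$, and the supremum over half-spaces, $R_{n,r}\asymp n^{-2/(p+1)}$.*

*(iii) For $1$-Lipschitz densities on $[0,1]$, and the uniform norm between densities, $R_{n,r}\asymp n^{-1/2}$. In this case $R_{n,4}\lesssim n^{-4/7}$.*

For i.i.d. data, the rate in (i) and (ii) is $1/n$, by Vapnik–Chervonenkis theory. Part (ii) shows that a class of finite VC dimension can suffer a curse of dimensionality under three-wise independence, whatever the estimator. Part (iii) shows that the risk can drop by a power of $n$ between orders three and four.

## 6. Conclusion

For convex symmetric models and IPM losses, we showed that the best MMD determines the minimax risk under pairwise and three-wise independence, and that MMD-Bayes attains it. The same optimality holds under pairwise independence for general models that can be binned, with parameter-dependent kernels. Outside the examples, our kernels come from a duality argument, and we make no claim about the cost of computing them. It remains open whether Theorem 2 holds without the binning condition, and what replaces the MMD at order four.

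## References

P. Alquier, J.-D. Fermanian and B. Poignard. Estimation of time series by Maximum Mean Discrepancy. arXiv:2601.11233, 2026.

F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

B.-E. Chérief-Abdellatif and P. Alquier. MMD-Bayes: Robust Bayesian estimation via maximum mean discrepancy. *Symposium on Advances in Approximate Bayesian Inference*, 2020. arXiv:1909.13339.

B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28, 2022.

J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

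A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250, 2007.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

T. Kuna, J. L. Lebowitz and E. R. Speer. Realizability of point processes. *Journal of Statistical Physics*, 129, 2007.

S. Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910, 2018.

A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28, 1967.

I. Tolstikhin, B. K. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18, 2017.

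## Appendix A. Proof of Theorem 4.

We draw two candidates for each observation and choose between them with correlated signs, as in halving algorithms (see Dwivedi and Mackey, 2024). The difficulty is to obtain the correlations exactly.

Let $\nu=\mu\otimes\mu$. *Flipping* $y=(x,x')$ means exchanging its two entries, which preserves $\nu$. A function $H(y,z)$ is *odd* if it changes sign when either argument is flipped. Let $Y=(Y_1,\dots,Y_n)$ be i.i.d. with law $\nu$. Conditional expectations are defined everywhere by integrating out the other variables. Matrix norms are operator norms.

**Lemma 8.** *Let $H$ be symmetric and odd, with $|||H|||_\nu\le1$. There is a measurable symmetric $n\times n$ matrix $A(Y)$, with zero diagonal and $\|A\|\le108$, such that*
$$
\mathbb E[A_{ij}\mid Y_i,Y_j,Y_l]=H(Y_i,Y_j)\qquad\text{for all distinct }i,j,l.
$$

*Proof.* Steps 1 and 2 adapt the truncation and iteration of Haagerup and Musat (2007, Lemmas 2.6 and 2.7).

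*Step 1: truncation.* Let $G_{ij}=H(Y_i,Y_j)$ for $i\ne j$, and $G_{ii}=0$. For $f\in L^2(\nu)$ and $u=(f(Y_j))_{j\le n}$, conditioning on $Y_l$ in the $l$-th coordinate of $Gu$ gives
$$
\mathbb E\|Gu\|^2\le n\Big(n\iint H(z,y)^2f(y)^2\,\nu(dz)\,\nu(dy)+n^2\|Hf\|_2^2\Big)\le2n\|f\|_2^2.\tag{A.1}
$$
The same bound holds with fewer than $n$ points.

Let $\tau(t)=\max(-3,\min(t,3))$, and define $\Delta=G-\tau(G)$ by functional calculus. Since $|t-\tau(t)|\le t^2/12$, all vectors $u,v$ satisfy
$$
|u^\top\Delta v|\le\tfrac1{12}\|Gu\|\,\|Gv\|,\qquad\|\Delta u\|\le\tfrac1{12}\|G^2u\|.\tag{A.2}
$$
Flipping $Y_i$ conjugates $G$, and hence $\tau(G)$ and $\Delta$, by a diagonal sign matrix. Permuting the $Y_i$ conjugates them by a permutation matrix. Therefore, for $i\neq j$,
$$
\mathbb E[\Delta_{ij}\mid Y_i,Y_j]=H'(Y_i,Y_j)
$$
for a single symmetric odd function $H'$. We show that $|||H'|||_\nu\le1/2$.

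First, $\mathbb E[\|Ge_1\|^2\mid Y_1,Y_2]\le1+(n-2)/n\le2$, and likewise for $e_2$. By (A.2) and the Cauchy–Schwarz inequality, $\sup|H'|\le1/6$.

Second, Jensen's inequality and (A.2) give
$$
(n-1)\|H'(y,\cdot)\|_2^2\le\mathbb E\big[\|\Delta e_1\|^2\mid Y_1=y\big]\le\tfrac1{144}\,\mathbb E\big[\|G^2e_1\|^2\mid Y_1=y\big].
$$
The first coordinate of $G^2e_1$ is $\sum_{j\ge2}H(y,Y_j)^2$. Its terms are independent, lie in $[0,1]$ and have mean at most $1/n$, so its second moment is at most $2$. The remaining coordinates contribute at most $2$, by (A.1) applied to $Y_2,\dots,Y_n$ and $f=H(y,\cdot)$. Hence $n\|H'(y,\cdot)\|_2^2\le1/24$.

Third, with $u=(f(Y_j))_j$,
$$
n(n-1)\langle f,H'f\rangle=\mathbb E\Big[u^\top\Delta u-\sum_i\Delta_{ii}f(Y_i)^2\Big].
$$
Use (A.1), (A.2) and $\mathbb E[\|Ge_i\|^2\mid Y_i]\le1$. The right side is at most $(2n+n)\|f\|_2^2/12$ in absolute value. Hence $n\|H'\|_{\mathrm{op}}\le3/8$, and the claim follows.

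Let $A[H]$ be $\tau(G)$ with its diagonal set to zero. Then $\|A[H]\|\le6$, and for $i\ne j$,
$$
\mathbb E\big[A[H]_{ij}\mid Y_i,Y_j\big]=(H-H')(Y_i,Y_j).
$$

*Step 2: iteration.* Put $H_0=H$ and $H_{m+1}=2H_m'$, so that $|||H_m|||_\nu\le1$ for all $m$. The matrix $A^0=\sum_{m\ge0}2^{-m}A[H_m]$ has norm at most $12$. The conditional expectations telescope, giving $\mathbb E[A^0_{ij}\mid Y_i,Y_j]=H(Y_i,Y_j)$. Also, $A^0_{ij}$ changes sign when $Y_i$ or $Y_j$ is flipped.

*Step 3: removing the third variable.* We use a standard interpolation between noise levels. Obtain $Y'$ from $Y$ by resampling each coordinate independently with probability $1/2$, and put
$$
A=8\,\mathbb E[A^0(Y')\mid Y]-A^0(Y).
$$
Then $\|A\|\le9\cdot12=108$. Let $W=\mathbb E[A^0_{ij}\mid Y_i,Y_j,Y_l]$. In $\mathbb E[A^0_{ij}(Y')\mid Y_i,Y_j,Y_l]$, the cases where $Y_i$ or $Y_j$ is resampled contribute zero, by oddness. The two other cases contribute $W/8$ and $H(Y_i,Y_j)/8$. So $\mathbb E[A_{ij}\mid Y_i,Y_j,Y_l]=H(Y_i,Y_j)$. ∎

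We now prove Theorem 4. Define the symmetric odd function
$$
H\big((x,x'),(z,z')\big)=K(x,z)-K(x',z)-K(x,z')+K(x',z').
$$
The triangle inequality gives $|||H|||_\nu\le4|||K|||_\mu$. By homogeneity, Lemma 8 provides a matrix $A(Y)$ for this $H$ with $\|A\|\le432\cdot10^{-3}<1/2$.

Following Krivine (1979), let $\Gamma=I+\sin(\pi A/2)$, with the sine applied entrywise. The $m$-th entrywise power of $A$ is a principal submatrix of $A^{\otimes m}$, so its norm is at most $\|A\|^m$. Thus $\|\Gamma-I\|\le\sinh(\pi/4)<1$, and $\Gamma$ is a correlation matrix.

Given $Y$, let $s_1,\dots,s_n$ be the signs of a $\mathcal N(0,\Gamma)$ vector. Their conditional moments of odd order vanish, and for $i\ne j$,
$$
\mathbb E[s_is_j\mid Y]=\tfrac2\pi\arcsin\Gamma_{ij}=A_{ij}.
$$
Let $X_i$ be the first entry of $Y_i$ if $s_i=1$, and the second entry otherwise.

For bounded $f$, put $f^\pm(x,x')=(f(x)\pm f(x'))/2$. Then $f(X_i)=f^+(Y_i)+s_if^-(Y_i)$. Expanding the product and applying Lemma 8,
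$$
\mathbb E\prod_{i=1}^3f_i(X_i)=\prod_{i=1}^3\mu f_i+\sum_{1\le i<j\le3}(\mu f_l)\;\mathbb E\big[H(Y_i,Y_j)f_i^-(Y_i)f_j^-(Y_j)\big],
$$
where $l$ is the remaining index. Since $H$ is odd, $f_i^-(Y_i)$ can be replaced by $f_i$ evaluated at the first entry of $Y_i$, and likewise for $j$. Integrating out the second entries removes the last three terms of $H$. The last expectation is therefore $\langle f_i,Kf_j\rangle$. This is the announced density, and the same computation applies to every triple. ∎

## Appendix B. Proof of Theorem 5.

We use the following consequence of the minimax theorem, here and in Appendix D.

**Lemma 9.** *Consider a family of continuous affine functions on a compact convex set. If each finite convex combination of them is nonnegative at some point, then all of them are nonnegative at a common point.*

*Proof.* The minimax theorem gives a common point for each finite subfamily. The finite intersection property gives one for the whole family. ∎

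Write the measures allowed in the theorem as $Q=(1+g)\mu$. Let $\Lambda$ be a finitely supported law on them, and put
$$
K(x,y)=\mathbb E_\Lambda[g(x)g(y)],\qquad\sigma^2=\|K\|_{\mathrm{op}},\qquad b=1+n\sigma^2 .
$$
For any such positive semidefinite function, the Cauchy–Schwarz inequality gives $K(x,y)^2\le K(x,x)K(y,y)$ and $\|K(x,\cdot)\|_2^2\le\|K\|_{\mathrm{op}}K(x,x)$. Hence
$$
|||K|||_\mu\le\max\Big\{\sup_xK(x,x),\ n\|K\|_{\mathrm{op}}\Big\}.\tag{B.1}
$$
We claim that
$$
\mathbb E_\Lambda\big[Q^{\otimes n}\phi\big]\le2002\,R\,b.\tag{B.2}
$$

*Case (a).* Here $|g|\le1$, so $|||K|||_\mu\le b$. Under the law
$$
\mathbb Q=\tfrac12\,\mathbb E_\Lambda\Big[((1+g)\mu)^{\otimes n}+((1-g)\mu)^{\otimes n}\Big],
$$
each triple has density $1+K(x,y)+K(x,z)+K(y,z)$. Let $t=10^{-3}/b$, and let $\mathbb M$ be the law that Theorem 4 associates with $-tK$. The correlations cancel, so
$$
\frac{t\,\mathbb Q+\mathbb M}{1+t}\in\mathcal I_3(\mu).
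$$
Consequently $\mathbb E_\Lambda[Q^{\otimes n}\phi]\le2R(1+1/t)\le2002\,Rb$.

*Case (b).* Now $K(x,x)\le\sigma^2/\mu(x)\le n\sigma^2$. Let $\bar g=\mathbb E_\Lambda g$ and $s=\sqrt b$, so that $|\bar g|\le s$. The positive measure
$$
\mathbb Q=\mathbb E_\Lambda\big[Q^{\otimes n}\big]+s\,\big((1-\bar g/s)\mu\big)^{\otimes n}
$$
has mass $1+s$. Its pair density is $1+s+K_1$, where $K_1=K+\bar g\otimes\bar g/s$.

Since $0\preceq K_1\preceq2K$, (B.1) gives $|||K_1|||_\mu\le2b$. Let $t=10^{-3}/(2b)$, and let $\mathbb M$ be associated with $-tK_1$. After division by its mass $1+t(1+s)$, the measure $t\,\mathbb Q+\mathbb M$ belongs to $\mathcal I_2(\mu)$. So $\mathbb E_\Lambda[Q^{\otimes n}\phi]\le R(1+s+2000b)\le2002\,Rb$. This proves (B.2).

*Duality.* The positive operators $S$ on $L^2(\mu)$ with trace at most one form a weak-$*$ compact convex set. On this set, $S\mapsto\langle g,Sg\rangle$ is continuous, and $\max_S\mathbb E_\Lambda\langle g,Sg\rangle=\sigma^2$. By (B.2) and Lemma 9, there is one $S$ such that, for every allowed $Q$,
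$$
Q^{\otimes n}\phi\le2002\,R\,\big(1+n\langle g,Sg\rangle\big).
$$
In case (b), we are done. In case (a), approximate $S$ within $10^{-3}/n$ in operator norm by a finite sum $\sum_j\Phi_j\otimes\Phi_j$, with bounded functions $\Phi_j$ and trace at most one. Since $\|g\|_2\le1$, this costs a factor at most $1.001$. The kernel $k(x,y)=\sum_j\Phi_j(x)\Phi_j(y)$ then satisfies (3.4). ∎

## Appendix C. Proofs of Theorems 1 and 2 and of Corollary 6.

Under either prior mass condition, the restriction $\rho$ of $\pi$ to the stated neighborhood satisfies the assumption of Corollary 6. So we treat the exact and variational posteriors together, and write $\hat\rho$ for either.

**Upper bounds in Theorem 1.** Compare $\hat\rho$ with $\rho$ in (2.2) and use (2.1):
$$
\mathbb E\int\mathbb D_k^2(P_\theta,\hat P_n)\,\hat\rho(d\theta)\le\frac3n.\tag{C.1}
$$
The triangle inequality and (2.1) then give $\mathbb E\int\mathbb D_k^2(P_\theta,P_{\theta_0})\,\hat\rho(d\theta)\le8/n$. By the definition of $\omega_n(k)$, this proves (3.2).

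Next, choose from a countable $\mathbb D_k$-dense subset of the model a minimizer of $\mathbb D_k^2(P_\theta,\hat P_n)$ up to $1/n$. This estimator satisfies (C.1) at every $\theta_0$, so $R_{n,2}\le9\omega_n$. The inequality $R_{n,3}\le R_{n,2}$ holds because $\mathcal I_3\subset\mathcal I_2$.

**Lower bound in Theorem 1.** Let $T$ have maximal risk $R<\infty$ under three-wise independence. Apply Theorem 5(a) to
$$
\phi(x_1,\dots,x_n)=\mathbb E\big[\|P_T-\mu\|_F^2\mid x_1,\dots,x_n\big],
$$
and let $k$ be the resulting kernel.

For $P,Q\in\mathcal P$, both $Q'=\mu+a(P-Q)$ and $2\mu-Q'$ belong to $\mathcal P$. In particular, $Q'\le2\mu$. Taking expectations under $Q'^{\otimes n}$ in the inequality $\|Q'-\mu\|_F^2\le2\|P_T-\mu\|_F^2+2\|P_T-Q'\|_F^2$, we obtain
$$
a^2\|P-Q\|_F^2\le4010\,R\,\big(1+na^2\,\mathbb D_k^2(P,Q)\big)+2R.
$$
Hence $\omega_n(a^2k)\le4012\,R/a^2$.

Finally, $\mu+a(\mu-P)\ge0$ gives $P\le(1+1/a)\mu$. So $\operatorname{tr}_P(a^2k)\le a^2+a\le1$, and $a^2k$ is admissible. Taking the infimum over $T$ completes the proof. ∎

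**Proof of Theorem 2.** Let $T$ have maximal risk $R\le1.05\,R_{n,2}$. For a sequence of cells $B_1,\dots,B_n$, let $\phi_\theta(B_1,\dots,B_n)$ be the mean of $d^2(T,\theta)$ when the $X_i$ are drawn independently from $P_\theta(\cdot|B_i)$.

For two parameters $\theta,\theta'$, these product laws have Hellinger affinity at least $(1-1/n)^n\ge8/27$. By Le Cam's inequality, their common part has mass at least $\frac12(8/27)^2$. Since $d^2(T,\theta)+d^2(T,\theta')\ge d^2(\theta,\theta')/2$, we get the pointwise bound
$$
d^2(\theta,\theta')\le46\,(\phi_\theta+\phi_{\theta'}).\tag{C.2}
$$

Suppose that the cells are pairwise independent, with the law induced by $P_\theta$. Then the $X_i$ drawn as above have a law in $\mathcal I_2(P_\theta)$, so $\mathbb E\phi_\theta\le R$. Thus Theorem 5(b) applies on the finite set of cells. It gives a kernel $k_\theta$, constant on products of cells, with $\operatorname{tr}_{P_\theta}k_\theta\le1$.

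We need (3.4) only for the finitely many empirical measures on the cells. The pairs $(\theta,k)$ that satisfy these constraints and the trace bound form a Borel set with nonempty compact sections. Such a set has a Borel selection, by the Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18). So $k_\theta$ can be chosen measurably.

Now integrate (C.2) against the $n$-fold product of the binned empirical measure, and apply (3.4) twice. For every $\theta$ and every data set,
$$
d^2(\theta,\theta_0)\le46\cdot2005\,R\,\Big(2+n\,\mathbb D^2_{k_\theta}(P_\theta,\hat P_n)+n\,\mathbb D^2_{k_{\theta_0}}(P_{\theta_0},\hat P_n)\Big).\tag{C.3}
$$
The last term in the parentheses has mean at most one, by (2.1).

Suppose that $\chi^2(P_{\theta_0}\|P_\theta)\le1/n$. The Cauchy–Schwarz inequality gives $\mathbb D^2_{k_\theta}(P_\theta,P_{\theta_0})\le1/n$. Moreover, for each cell,
$$
\big(P_{\theta_0}(B)-P_\theta(B)\big)^2\le P_\theta(B)/n\le P_\theta(B)^2,
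$$
so $\operatorname{tr}_{P_{\theta_0}}k_\theta\le2$. Comparing $\hat\rho$ with $\rho$ as before gives
$$
\mathbb E\int n\,\mathbb D^2_{k_\theta}(P_\theta,\hat P_n)\,\hat\rho(d\theta)\le4 .
$$
By (C.3), the risk is at most $46\cdot2005\cdot7\,R\le10^6R_{n,2}$. ∎

## Appendix D. Proof of Theorem 3.

The empirical measure and (2.1) give $nR_{n,3}\le nR_{n,2}\le\kappa(F)$. It remains to suppose that $c=\liminf_n nR_{n,3}$ is finite, and to construct a dominating kernel bounded by $c$.

Fix a finite set $\mathbb X_0\subset\mathbb X$ with at least two points. Let $V$ be the space of signed measures on $\mathbb X_0$ with total mass zero. For a probability vector $P$, put $\Sigma_P=\operatorname{diag}(P)-PP^\top$.

*Step 1: a local lower bound.* Let $P^*$ have full support on $\mathbb X_0$. Let $Z$ be a symmetric, finitely supported random vector in $V$, with $C=\mathbb EZZ^\top\preceq\Sigma_{P^*}$. We claim that
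$$
\mathbb E\|Z\|_F^2\le c.\tag{D.1}
$$

Given a random vector of counts $N$ with sum $n$, arrange the corresponding observations in uniformly random order. The law of a triple is determined by the third factorial moments of $N$. So the sample has a law in $\mathcal I_3(P)$ whenever $N$ has the moments of the multinomial law, up to order three.

Let $m(z)=(z,z^{\otimes2},z^{\otimes3})$, with values in the symmetric tensors over $V$. For multinomial counts, the mean of $m((N-nP)/\sqrt n)$ is
$$
m_{n,P}=\big(0,\ \Sigma_P,\ O(n^{-1/2})\big).
$$
Let $W_n=\sqrt n\,Z+O(1)$ be a symmetric rounding to the integer points of $V$. Fix $\varepsilon\in(0,1)$. As $n\to\infty$ and $P\to P^*$,
$$
\frac{m_{n,P}-(1-\varepsilon)\,\mathbb E\,m(W_n/\sqrt n)}{\varepsilon}\longrightarrow(0,S,0),\qquad S=\frac{\Sigma_{P^*}-(1-\varepsilon)C}{\varepsilon}\succeq\Sigma_{P^*}.\tag{D.2}
$$
The limit is the mean of $m$ under a nondegenerate Gaussian law on $V$. It lies in the interior of the convex hull of $m(V)$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean.

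The limit is therefore interior to the convex hull of finitely many points $m(z_j)$. This property persists under small changes of the limit and of the $z_j$. Hence there is a ball $U$ around $P^*$, with closure in the open simplex, such that the following holds for all large $n$ and all $P\in U$. There is an integer random vector $W'_{n,P}$ in $V$, of size $O(\sqrt n)$, for which $\mathbb E\,m(W'_{n,P}/\sqrt n)$ equals the left side of (D.2).

Let $\mathcal G_n$ be the set of integer points of $nU$. For $nP\in\mathcal G_n$, take $N=nP+W_n$ with probability $1-\varepsilon$, and $N=nP+W'_{n,P}$ otherwise. For large $n$ these counts are nonnegative. They define a law in $\mathcal I_3(P)$.

Let $\mathcal G_n'$ consist of the integer vectors $N$ such that $N-w\in\mathcal G_n$ for every value $w$ of $W_n$. Then $|\mathcal G_n'|/|\mathcal G_n|\to1$. For an estimator $T$, let $T_N$ be the distribution it outputs on a random arrangement of $N$, taken independent of $W_n$. Averaging its risk over $\mathcal G_n$ shows that its maximal risk is at least
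$$
\frac{1-\varepsilon}{|\mathcal G_n|}\sum_{N\in\mathcal G_n'}\mathbb E\Big\|T_N-\frac Nn+\frac{W_n}n\Big\|_F^2\ \ge\ (1-\varepsilon)\,\frac{|\mathcal G_n'|}{|\mathcal G_n|}\,\frac{\mathbb E\|W_n\|_F^2}{n^2}.
$$
Here we used the symmetry of $W_n$ and the inequality $\|u+w\|_F^2+\|u-w\|_F^2\ge2\|w\|_F^2$. Letting $n\to\infty$, and then $\varepsilon\to0$, proves (D.1).

*Step 2: duality.* This step is a form of the factorization argument of Pietsch (1967). Let $Z$ be any finitely supported random vector in $V$, and let $C=\mathbb EZZ^\top$. Semidefinite programming duality gives
$$
s:=\max\{\langle C,k\rangle:k\succeq0,\ k_{xx}\le1\}=\min\Big\{\sum_xq_x:\operatorname{diag}(q)\succeq C\Big\}.
$$
So for each $s'>s$, there is $P^*$ of full support with $C\preceq s'\operatorname{diag}(P^*)$. Since $C$ annihilates constants, centering a test function under $P^*$ shows that $C\preceq s'\Sigma_{P^*}$. Apply (D.1) to $Z/\sqrt{s'}$ multiplied by an independent random sign, and let $s'\downarrow s$. We obtain
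$$
\mathbb E\|Z\|_F^2\le cs=\max\{\mathbb E\,Z^\top kZ:k\succeq0,\ k_{xx}\le c\}.
$$
The positive semidefinite functions on $\mathbb X^2$ with diagonal at most $c$ form a convex set that is compact for pointwise convergence. Any such function on $\mathbb X_0^2$ extends by zero to an element of this set. By Lemma 9, one element $k$ satisfies $\|z\|_F^2\le z^\top kz$ for every finitely supported signed measure $z$ of total mass zero.

*Step 3: measurability.* Write $k(x,y)=\langle\Psi(x),\Psi(y)\rangle$ in some Hilbert space. For $f\in F$, the linear map $\sum_xz_x\Psi(x)\mapsto z(f)$ is well defined on these $z$, with norm at most one. So there is $v_f$ with $\|v_f\|\le1$ such that $\langle v_f,\Psi(\cdot)\rangle-f$ is constant.

Let $\Phi$ be the projection of $\Psi$ onto the closed span of the countably many $v_f$. This space has an orthonormal basis made of finite combinations of the $v_f$, so $\Phi$ is measurable. Moreover, $\|\Phi\|^2\le c$, and for all $P$ and $Q$,
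$$
|Pf-Qf|=|\langle v_f,P\Phi-Q\Phi\rangle|\le\|P\Phi-Q\Phi\|.
$$
Thus $\kappa(F)\le c$. It follows that $\kappa(F)=c$, and this kernel attains the infimum. ∎

## Appendix E. Proof of Corollary 7.

All three models are convex and symmetric about the Lebesgue measure $\mu$, so it suffices to estimate $\omega_n$. We write $z=P-Q$. For a finite partition $\Pi$, let $k_\Pi(x,y)$ indicate that $x$ and $y$ lie in the same cell. Then $\mathbb D^2_{k_\Pi}(P,Q)=\sum_{B\in\Pi}z(B)^2$.

For the lower bounds, we construct a random function $g$ with $(1+g)\mu\in\mathcal P$ and $\|g\mu\|_F\ge\eta$, such that
$$
\mathbb E\langle g,f\rangle^2\le\|f\|_2^2/n\qquad\text{for all }f\in L^2(\mu).\tag{E.1}
$$
Summing (E.1) over the coordinates of $\Phi$ gives $\mathbb E\,\mathbb D_k^2((1+g)\mu,\mu)\le1/n$ for every admissible $k$. Hence $\omega_n\ge\eta^2/2$.

**(i)** For the upper bound we use a dyadic quadratic form, as Narayanan (2018) does in dimension one. Let $J=\lceil\log_2n\rceil$. For $j\in\{0,\dots,J\}^p$, let $\Pi_j$ be the partition into dyadic boxes with sides $2^{-j_1},\dots,2^{-j_p}$. Put $k=(J+1)^{-p}\sum_jk_{\Pi_j}$.

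Up to a set of volume $p2^{-J}$, a lower orthant is a disjoint union of at most one box from each $\Pi_j$. By the Cauchy–Schwarz inequality,
$$
\|z\|_F\le(J+1)^p\,\mathbb D_k(P,Q)+2p/n .
$$
So $\omega_n\lesssim(\log n)^{2p}/n$.

For the lower bound, let $m=\lfloor n^{1/(2p)}\rfloor$, let $t$ be uniform on $[0,1]^p$, and put
$$
g(x)=n^{-1/2}\prod_{l=1}^p\sum_{j=1}^m\sin\big(2\pi j(x_l-t_l)\big).
$$
Then $|g|\le1$ and $\mu g=0$. The Fourier coefficients of $g$ have modulus at most $n^{-1/2}$, so Parseval's identity gives (E.1).

The integral of $g$ over $t+[0,1/2]^p$, taken modulo one, is
$$
n^{-1/2}\Big(\sum_{j\le m,\ j\text{ odd}}\frac1{\pi j}\Big)^p\gtrsim\frac{(\log n)^p}{\sqrt n}.
$$
The indicator of this set is a signed sum of at most $3^p$ indicators of lower orthants. So we may take $\eta\asymp(\log n)^p/\sqrt n$.

**(ii)** Let $\Pi_j$ now consist of the dyadic cubes of side $2^{-j}$. Put $k=\sum_{j=0}^Jw_jk_{\Pi_j}$ with $w_j=2^{(j-J)/2}/4$, so that $k\le1$.

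A hyperplane meets $O(2^{j(p-1)})$ cubes of $\Pi_j$. Consider the maximal cubes of level at most $J$ contained in a half-space. There are $O(2^{j(p-1)})$ of them at level $j$, and they cover the half-space up to volume $O(2^{-J})$. Since $\sum_{j\le J}2^{j(p-1)}/w_j\lesssim2^{J(p-1)}$,
$$
\|z\|_F^2\lesssim2^{J(p-1)}\,\mathbb D_k^2(P,Q)+4^{-J}.
$$
Taking $2^J\asymp n^{1/(p+1)}$ gives the upper bound.

For the lower bound, place the origin at the center of the cube. Let $0\le\chi\le1$ be smooth, radial, supported in the cube, and positive on the ball of radius $1/4$. Its integral $\alpha(t)$ over the hyperplane $\{u\cdot x=t\}$ does not depend on the unit vector $u$. It is smooth, and bounded below on $[-1/8,1/8]$.

Let $\psi\ne0$ be the $p$-th derivative of a smooth compactly supported function, scaled so that $|\psi|\le1/2$. Then $\int\psi=0$ and $|\hat\psi(s)|^2\lesssim|s|^{p-1}$. Choose $s_0$ with $\int_{-\infty}^{s_0}\psi\ne0$. For $u$ uniform on the sphere and $t$ uniform on $[-1/8,1/8]$, put
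$$
g_0(x)=\chi(x)\,\psi\big((u\cdot x-t)/\delta\big),\qquad g=g_0-\mu g_0 .
$$
Then $|g|\le1$ and $\mu g_0=O(\delta^2)$. The integral of $g$ over $\{u\cdot x\le t+\delta s_0\}$ equals
$$
\delta\,\alpha(t)\int_{-\infty}^{s_0}\psi+O(\delta^2).
$$
So we may take $\eta\asymp\delta$ when $\delta$ is small.

Let $f_1=\chi\,(f-\mu f)$, extended by zero. Plancherel's identity in $t$, followed by polar coordinates, gives
$$
\mathbb E\langle g,f\rangle^2\lesssim\int_{S^{p-1}}\int_{\mathbb R}\delta^2|\hat\psi(\delta s)|^2|\hat f_1(su)|^2\,ds\,du\lesssim\delta^{p+1}\|f\|_2^2 .
$$
Thus (E.1) holds when $\delta$ is a small multiple of $n^{-1/(p+1)}$.

**(iii)** Let $\Pi$ consist of $m=\lceil n^{1/4}\rceil$ equal bins. The density of $z$ is $2$-Lipschitz, so
$$
\|z\|_F\le m\,\mathbb D_{k_\Pi}(P,Q)+2/m ,
$$
and $\omega_n\lesssim n^{-1/2}$.

For the lower bound, let $g$ equal $(2\pi m)^{-1}\sin(2\pi mx)$ on one uniformly chosen bin, and zero elsewhere. The $m$ possible functions are $1$-Lipschitz and orthogonal, with squared norms at most $m^{-3}$. So (E.1) holds, with $\eta=(2\pi m)^{-1}$.

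Finally, suppose that the sample is four-wise independent, and use $m=\lceil n^{2/7}\rceil$ bins. Each bin satisfies
$$
\mathbb E\big(\hat P_n(B)-P(B)\big)^4\le\frac{3P(B)^2}{n^2}+\frac{P(B)}{n^3}\lesssim\frac1{(mn)^2}.
$$
Bound the maximum of these fourth powers by their sum, and apply Jensen's inequality. The histogram then has squared uniform risk $O(m^{3/2}/n+m^{-2})=O(n^{-4/7})$. Replacing it by an approximately nearest element of a countable dense subset of the model preserves this order. ∎
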